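\documentclass[10pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Zd}{\mathbb Z^d}
\newcommand{\la}{\Lambda}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\db}{\bar d}
\newcommand{\caA}{\mathcal A}
\newcommand{\caK}{\mathcal K}
\newcommand{\caL}{\mathcal L}
\newcommand{\caT}{\mathcal T}
\newcommand{\Pt}{\mathcal P_\tau(\Omega)}
\newcommand{\gcb}[1]{\mathrm{GCB}(#1)}
\newcommand{\agcb}[1]{\mathrm{AGCB}(#1)}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Fill}{fill}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

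\begin{document}

\title{\bf Relative entropy density and a characterization of Gaussian concentration for Gibbs measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For translation-invariant lattice-spin systems with a Polish single-spin space, we strengthen the lower bound on the relative entropy density that follows from Gaussian concentration. The $\db$-distance is replaced by a larger transport cost, obtained by conditioning on the Pinsker $\si$-algebra. For translation-invariant Gibbs measures of absolutely summable potentials, and for their images under local transformations, the new inequality is equivalent to the Gaussian concentration bound, with the same constant. The inequality for $\db$ has no such converse: the low-temperature Ising gauge model in dimension $d\geq3$ satisfies it, but satisfies no Gaussian concentration bound.
\end{abstract}

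\section{Introduction}

In \cite{cr}, extending \cite{cmru}, Chazottes and Redig considered a translation-invariant measure $\mu$ on $S^{\Zd}$ satisfying the Gaussian concentration bound $\gcb{C}$. They proved that every other translation-invariant measure $\nu$ has positive lower relative entropy density $s_*(\nu|\mu)$. Their quantitative bound involves a distance which is dominated by Ornstein's distance $\db$. For finite $S$ one knows that
\begin{equation}\label{old}
s_*(\nu|\mu)\geq \frac{\db(\nu,\mu)^2}{2C},
\end{equation}
see \cite{ccr17,ccr26}, and \cite{max} for countable Markov shifts. These results go back to ideas of Marton \cite{marton} and of Bobkov and G\"otze \cite{bg}.

The work closest to ours is that of Chazottes, Collet and Redig \cite{ccr26}, where $S$ is finite. They show that $\gcb{C}$ is equivalent to a quadratic coupling inequality in all finite volumes, and that the quadratic cost reduces to $\db$ in the thermodynamic limit. For asymptotically decoupled measures, they show that \eqref{old} is equivalent to a ``thermodynamic'' concentration bound, which concerns only ergodic sums. This leaves two questions. Is something lost in the limit? If so, can $\gcb{C}$ still be read off from the relative entropy density? We answer both.

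Our main result is that, for any Polish space $S$, $\gcb{C}$ implies
\begin{equation}\label{new}
s_*(\nu|\mu)\geq \frac{\db_\Pi(\nu,\mu)^2}{2C}\qquad\text{for all translation-invariant }\nu .
\end{equation}
Here $\db_\Pi\geq\db$ is the least $L^2$-norm of the probability of disagreement at the origin, conditioned on the Pinsker $\si$-algebra of $\nu$. It is enough that the concentration bound holds up to a subextensive error. One may also condition on a factor of positive entropy, at the price of that entropy.

We then prove the converse. If $\mu$ is a translation-invariant Gibbs measure for an absolutely summable potential, or a local image of such a measure, then \eqref{new} implies $\gcb{C}$ with the same $C$. For these measures the optimal concentration constant is therefore given by a thermodynamic formula.

Finally we show that \eqref{old} is strictly weaker than \eqref{new}, even for finite spins and finite-range interactions, and even if the constant may change. The example is the low-temperature Ising gauge model in dimension $d\geq3$. It also gives a negative answer, among finite-range Gibbs measures, to the question in \cite[Remark 4.2]{ccr26} of whether Gaussian concentration for the Hamming distance on all finite sets implies the Gaussian concentration bound. We do not decide whether such an example exists for $d=2$.

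Section 2 fixes the setting and defines the transport costs. Section 3 contains the main inequality. The converse and the example are in Section 4. In Section 5 we treat oscillations adapted to unbounded spins.

\section{Setting}

\subsection{Configurations and translations}

Let $(S,d_S)$ be a complete separable metric space and let $\Omega=S^{\Zd}$, with its Borel $\si$-algebra $\mathfrak B$. We write $\mathfrak B_\la$ for the $\si$-algebra generated by the spins in $\la$, and $\mu_\la$ for the marginal of $\mu$ on $S^\la$. Distances in $\Zd$ are taken in the supremum norm, and $\la_n=[-n,n]^d\cap\Zd$.

Translations act by $(\tau_i\si)_j=\si_{i+j}$ and $\tau_if=f\circ\tau_i$. The set of translation-invariant probability measures is $\Pt$. We write $\mu(f)=\int f\,d\mu$.

\subsection{Local functions and their oscillations}

For finite $\la$, let $\caL_\la$ be the space of bounded continuous functions depending only on the spins in $\la$, and let $\caL=\bigcup_\la\caL_\la$. The oscillation of $f$ at $i$ is
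\[
\delta_if=\sup\{f(\si)-f(\eta):\ \si_j=\eta_j\text{ for all }j\neq i\},
\]
and $\|\delta f\|_p$ is the $\ell^p$-norm of $(\delta_if)_{i\in\Zd}$. Changing one spin at a time gives
\begin{equation}\label{tele}
|f(\si)-f(\eta)|\leq\sum_i\delta_if\;\mathbf 1_{\{\si_i\neq\eta_i\}},\qquad f\in\caL .
\end{equation}

\subsection{Factors and transport costs}

Let $\nu\in\Pt$. For a finite measurable partition $P$ of $\Omega$, put
\[
P^n=\bigvee_{i\in\la_n}\tau_i^{-1}P,\qquad h_\nu(P)=\lim_{n\to\infty}\frac{H_\nu(P^n)}{|\la_n|},
\]
where $H_\nu$ is the Shannon entropy. A \emph{factor} is a $\si$-algebra $\caA\subset\mathfrak B$ which is mapped to itself by all translations. Its entropy $h_\nu(\caA)$ is the supremum of $h_\nu(P)$ over finite partitions $P\subset\caA$.

The sets $B$ with $h_\nu(\{B,B^c\})=0$ form the largest factor of zero entropy, the \emph{Pinsker $\si$-algebra} $\Pi_\nu$. It contains every set which has only finitely many translates.

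\begin{definition}
Let $\nu,\mu\in\Pt$ and let $\caA$ be a factor. An \emph{$\caA$-joining} is a translation-invariant law $\pee$ of a pair $(X,Y)$ such that $X\sim\nu$, $Y\sim\mu$, and $Y$ is independent of $X^{-1}\caA$. We set
\[
\db_\caA(\nu,\mu)^2=\inf_\pee\ \E\big[\pee(X_0\neq Y_0\,|\,\caA)^2\big],
\]
where the infimum is over $\caA$-joinings. Conditioning on $\caA$, or on a partition, always refers to the variable $X$. When $\caA=\Pi_\nu$ we write $\db_\Pi(\nu,\mu)$.
\end{definition}

By Jensen's inequality, $\db_\caA$ increases with $\caA$. The trivial factor gives Ornstein's distance $\db$. Together with \eqref{tele}, this yields
\begin{equation}\label{compare}
\db_\Pi(\nu,\mu)\geq\db(\nu,\mu)\geq\sup\{\nu(f)-\mu(f):\ f\in\caL,\ \|\delta f\|_1\leq1\}.
\end{equation}
The last expression is the distance used in \cite{cr}. It is positive when $\nu\neq\mu$.

\section{Gaussian concentration and relative entropy}

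\subsection{Exact and asymptotic concentration bounds}

\begin{definition}
Let $C>0$. A probability measure $\mu$ on $\Omega$ satisfies the \emph{asymptotic Gaussian concentration bound} $\agcb{C}$ if there are numbers $0\leq\kappa_n=o(|\la_n|)$ such that
\begin{equation}\label{agcb}
\log\mu\big(\e^{f-\mu(f)}\big)\leq\frac C2\|\delta f\|_2^2+\kappa_n\qquad\text{for all $n$ and all }f\in\caL_{\la_n}.
\end{equation}
It satisfies the \emph{Gaussian concentration bound} $\gcb{C}$ if this holds with $\kappa_n=0$.
\end{definition}

\subsection{Relative entropy}

Let $s_\la(\nu|\mu)=\int\log(d\nu_\la/d\mu_\la)\,d\nu_\la$ if $\nu_\la\ll\mu_\la$, and $s_\la(\nu|\mu)=\infty$ otherwise. The lower relative entropy density is
\[
s_*(\nu|\mu)=\liminf_{n\to\infty}\frac{s_{\la_n}(\nu|\mu)}{|\la_n|}.
\]
Relative entropy is convex and does not increase under measurable maps. For bounded $\mathfrak B_\la$-measurable $f$ it satisfies
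\begin{equation}\label{entineq}
\nu(f)\leq s_\la(\nu|\mu)+\log\mu(\e^f),
\end{equation}
see \cite[Chapter 4]{blm}.

\subsection{Main result}

\begin{theorem}\label{main}
Let $\mu\in\Pt$ satisfy $\agcb{C}$. Then for every $\nu\in\Pt$ and every factor $\caA$,
\[
s_*(\nu|\mu)+h_\nu(\caA)\geq\frac{\db_\caA(\nu,\mu)^2}{2C}.
\]
In particular, \eqref{new} holds.
\end{theorem}

By \eqref{compare}, this contains \eqref{old} and the main theorem of \cite{cr}. We first need a finite-volume coupling. For finite $S$ and $\kappa_n=0$, it is given by \cite[Theorem 4.2]{ccr26}.

\begin{lemma}\label{coupling}
If $\mu$ satisfies \eqref{agcb}, then for every $n$ and every probability measure $\rho$ on $\Omega$ there is a coupling $(X,Y)$ of $\rho$ and $\mu$ with
\[
\sum_{i\in\la_n}\pee(X_i\neq Y_i)^2\leq2C\big(s_{\la_n}(\rho|\mu)+\kappa_n\big).
\]
\end{lemma}

\begin{proof}
Put $t=s_{\la_n}(\rho|\mu)+\kappa_n$, which we may assume finite. It suffices to couple the marginals on $\la_n$, since such a coupling extends by regular conditional probabilities. These couplings form a weakly compact convex set.

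The bounded metrics $c_k=\min(1,kd_S)$ increase to $\mathbf 1_{\{s\neq s'\}}$. Fix $k$. As the coupling varies, the vectors $(\E\,c_k(X_i,Y_i))_{i\in\la_n}$ form a compact convex set $V\subset[0,\infty)^{\la_n}$.

Let $\alpha\in(0,\infty)^{\la_n}$. A function which is $1$-Lipschitz for the metric $\sum_i\alpha_ic_k(\si_i,\eta_i)$ belongs to $\caL_{\la_n}$ and has $\delta_if\leq\alpha_i$. Kantorovich--Rubinstein duality, \eqref{entineq} and \eqref{agcb} therefore give
\[
\min_{q\in V}\ \alpha\cdot q\leq t+\frac C2|\alpha|^2 .
\]
By continuity this holds for all $\alpha\in[0,\infty)^{\la_n}$. Let $p$ be the point of $V$ of least Euclidean norm, so that $p\cdot q\geq|p|^2$ for all $q\in V$. Taking $\alpha=p/C$ gives $|p|^2\leq2Ct$.

For each $k$ we thus have a coupling with $\sum_i(\E\,c_j(X_i,Y_i))^2\leq2Ct$ for all $j\leq k$. A weak limit point of these couplings satisfies the inequality for all $j$. Now let $j\to\infty$.
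\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\theta=2C(s_*(\nu|\mu)+h_\nu(\caA))$ and assume $\theta<\infty$. Let $\caK$ be the weakly compact set of all couplings of $\nu$ and $\mu$. If $a$ is bounded and measurable and $g$ is bounded and continuous, then $\pee\mapsto\E[a(X)g(X,Y)]$ is continuous on $\caK$. Indeed, the law of $X$ is fixed, and $a$ can be approximated in $L^1(\nu)$ by bounded continuous functions.

Fix a finite partition $P\subset\caA$. By the preceding observation, independence of $Y$ from $X^{-1}P$ is a closed convex condition on $\caK$. For the same reason the convex function
\[
J_P(\pee)=\E\big[\pee(X_0\neq Y_0|P)^2\big]=\sum_{B\in P,\ \nu(B)>0}\frac{\pee(X\in B,\,X_0\neq Y_0)^2}{\nu(B)}
\]
is lower semicontinuous. Let $\caK_P$ be the compact set of translation-invariant $\pee\in\caK$ which satisfy the independence condition and $J_P(\pee)\leq\theta$. We show that $\caK_P$ is not empty.

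For each atom $B$ of $P^n$ of positive measure, let $\nu^B=\nu(\cdot|B)$. Since $\nu^B\leq\nu/\nu(B)$, we have
\[
\sum_B\nu(B)\,s_{\la_n}(\nu^B|\mu)\leq s_{\la_n}(\nu|\mu)+H_\nu(P^n).
\]
Couple each $\nu^B$ with $\mu$ by Lemma \ref{coupling}, and mix these couplings with weights $\nu(B)$. We obtain $\pee_n\in\caK$ under which $Y$ is independent of $X^{-1}P^n$ and
\[
\sum_{i\in\la_n}\E_n\big[\pee_n(X_i\neq Y_i|P^n)^2\big]\leq2C\big(s_{\la_n}(\nu|\mu)+H_\nu(P^n)+\kappa_n\big).
\]
Let $\bar\pee_n$ be the average over $i\in\la_n$ of the laws of $(\tau_iX,\tau_iY)$ under $\pee_n$. The partition $P^n$ refines each $\tau_i^{-1}P$. Hence $\bar\pee_n$ satisfies the independence condition for $P$, and Jensen's inequality gives
\[
J_P(\bar\pee_n)\leq\frac{2C}{|\la_n|}\big(s_{\la_n}(\nu|\mu)+H_\nu(P^n)+\kappa_n\big).
\]
Take a limit point along a sequence which realizes the lower limit defining $s_*(\nu|\mu)$. It is translation invariant and belongs to $\caK_P$.

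Since $L^1(\nu)$ is separable, there are successively finer finite partitions $P_k\subset\caA$ which generate $\caA$ up to $\nu$-null sets. The nonempty compact sets $\caK_{P_k}$ decrease, so they have a common point $\pee$. This is an $\caA$-joining, and martingale convergence gives $\E[\pee(X_0\neq Y_0|\caA)^2]\leq\theta$.
\end{proof}

\begin{remark}
If $\Pi_\nu$ is trivial, then $\db_\Pi=\db$. In general the gain over \eqref{old} is unbounded. Let $\mu$ be the fair product measure on $\{0,1\}^{\Zd}$, for which $C=1/4$. Obtain $\nu$ from $\mu$ by setting the spins on a uniformly chosen coset of $M\Zd$ equal to $1$. Then $s_*(\nu|\mu)=M^{-d}\log2$, while the right side of \eqref{old} is $M^{-2d}/2$. The coset is $\Pi_\nu$-measurable, and on it the conditional probability of disagreement is $1/2$. So the right side of \eqref{new} is at least $M^{-d}/2$, which is the correct order.
\end{remark}

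\section{Applications: equilibrium states and their images}

\subsection{The converse of the main result}

Let $\tilde S$ be a Polish space with an a priori probability measure $\lambda$, and let $\tilde\Omega=\tilde S^{\Zd}$. Let $U=(U_A)$ be a translation-invariant potential, indexed by the finite sets $A\subset\Zd$, with $U_A$ a measurable function of the spins in $A$. We assume absolute summability: $\sum_{A\ni0}\|U_A\|_\infty<\infty$.

Let $\gamma_\la(\cdot|\xi)$ be the probability measure on $\tilde S^\la$ whose density with respect to $\lambda^{\otimes\la}$ is proportional to $\e^{-H^\xi_\la}$, where
\[
H_\la^\xi(\si_\la)=\sum_{A\cap\la\neq\emptyset}U_A(\si_\la\xi_{\la^c}).
\]
A Gibbs measure is a probability measure having these kernels as its conditional laws in finite volumes \cite{geo}.

\begin{definition}
A measure $\mu\in\Pt$ is a \emph{local image of a Gibbs measure} if $\mu=\tilde\mu\circ T^{-1}$, where $\tilde\mu$ is a translation-invariant Gibbs measure for such a potential and $(T\si)_i=T_0(\tau_i\si)$. Here $T_0:\tilde\Omega\to S$ is measurable and depends only on the spins in some $\la_r$.
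\end{definition}

Taking $T$ to be the identity gives the equilibrium states of $U$. One may also group blocks of spins into single spins and adjoin independent random variables. The definition therefore covers decimation, block averaging and Kadanoff transformations, whose images need not be Gibbsian \cite{efs}.

\begin{theorem}\label{converse}
Let $\mu$ be a local image of a Gibbs measure and let $C>0$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\mu$ satisfies $\gcb{C}$;
\item[\rm(b)] $\mu$ satisfies $\agcb{C}$;
\item[\rm(c)] $s_*(\nu|\mu)\geq\db_\Pi(\nu,\mu)^2/(2C)$ for all $\nu\in\Pt$.
\end{itemize}
Hence, with the conventions $0/0=0$ and $\inf\emptyset=\infty$,
\[
\inf\{C:\ \mu\text{ satisfies }\gcb{C}\}=\sup_{\nu\in\Pt}\frac{\db_\Pi(\nu,\mu)^2}{2s_*(\nu|\mu)}.
\]
\end{theorem}

The next lemma shows that $\db_\Pi$ retains the $\ell^2$-norm of the oscillations when a periodic measure is averaged over translations.

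\begin{lemma}\label{periodic}
Let $M=2m+1$, let $\nu_0$ be a probability measure on $\Omega$ invariant under $M\Zd$, and let $\nu=M^{-d}\sum_{i\in\la_m}\nu_0\circ\tau_i^{-1}$. Then for all $\mu\in\Pt$ and $f\in\caL_{\la_m}$,
\[
\nu_0(f)-\mu(f)\leq M^{d/2}\,\|\delta f\|_2\ \db_\Pi(\nu,\mu).
\]
\end{lemma}

\begin{proof}
The density $\varphi=d\nu_0/d\nu$ is bounded and has an $M\Zd$-invariant version, so it is $\Pi_\nu$-measurable. Take a $\Pi_\nu$-joining and write $p(X)=\pee(X_0\neq Y_0|\Pi_\nu)$. By translation invariance, $\pee(X_i\neq Y_i|\Pi_\nu)=p(\tau_iX)$. Since $Y$ is independent of $\varphi(X)$, \eqref{tele} gives
\[
\nu_0(f)-\mu(f)=\E\big[\varphi(X)(f(X)-f(Y))\big]\leq\sum_{i\in\la_m}\delta_if\ \nu_0(\tau_ip).
\]
Moreover $\sum_{i\in\la_m}\nu_0(\tau_ip)^2\leq\sum_{i\in\la_m}\nu_0(\tau_ip^2)=M^d\nu(p^2)$. Apply the Cauchy--Schwarz inequality and take the infimum over joinings.
\end{proof}

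\begin{proof}[Proof of Theorem \ref{converse}]
Clearly (a) implies (b), and (b) implies (c) by Theorem \ref{main}. We prove the reverse implications. Write $\tilde f=f\circ T$.

If two Hamiltonians differ by at most $b$, the ratio of their normalized densities lies in $[\e^{-2b},\e^{2b}]$. By absolute summability,
\[
b_n:=\sum_{A\cap\la_n\neq\emptyset,\ A\not\subset\la_n}\|U_A\|_\infty=o(|\la_n|).
\]
Comparing two boundary conditions and averaging over one of them, we get
\begin{equation}\label{dec}
\e^{-4b_n}\tilde\mu_{\la_n}\leq\gamma_{\la_n}(\cdot|\xi)\leq\e^{4b_n}\tilde\mu_{\la_n}\qquad\text{for all }\xi.
\end{equation}

\emph{Step 1: (c) implies (b).}
Let $f\in\caL_{\la_n}$, $m=n+r$ and $M=2m+1$. Let $\rho$ have density $\e^{\tilde f}/\mu(\e^f)$ with respect to $\tilde\mu_{\la_m}$. Let $\tilde\nu_0$ be the product of copies of $\rho$ on the blocks $\la_m+Mz$, $z\in\Zd$. Put $\nu_0=\tilde\nu_0\circ T^{-1}$ and define $\nu$ as in Lemma \ref{periodic}. The relative entropy of $\rho$ with respect to $\tilde\mu_{\la_m}$ is
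\[
I=\nu_0(f)-\log\mu(\e^f).
\]

Let $V$ be a union of $k$ blocks. By \eqref{dec} and successive conditioning, $\tilde\mu_V$ is at least $\e^{-4kb_m}$ times the product of its block marginals. Hence $s_V(\tilde\nu_0|\tilde\mu)\leq k(I+4b_m)$. Covering large cubes by blocks, applying $T$ and using convexity, we obtain $s_*(\nu|\mu)\leq M^{-d}(I+4b_m)$. Lemma \ref{periodic} and (c) now give
\[
\nu_0(f)-\mu(f)\leq\|\delta f\|_2\sqrt{2C(I+4b_m)}\leq\frac C2\|\delta f\|_2^2+I+4b_m .
\]
This is \eqref{agcb} with $\kappa_n=4b_{n+r}$.

\emph{Step 2: (b) implies independence from the tail.}
Let $\caT$ be the tail $\si$-algebra of $\tilde\Omega$. We claim that
\begin{equation}\label{tail}
\tilde\mu(\tilde g\,|\,\caT)=\mu(g)\quad\text{almost surely, for every }g\in\caL .
\end{equation}
Let $g\in\caL_{\la_k}$, $t>0$ and $N=n+k+r$. For any choice of signs, $f=t\sum_{i\in\la_n}\pm\tau_ig$ belongs to $\caL_{\la_{n+k}}$ and has $\|\delta f\|_\infty\leq t\|\delta g\|_1$. Jensen's inequality and \eqref{dec} give $\gamma_{\la_N}(\tilde f|\xi)\leq4b_N+\log\mu(\e^f)$. Use (b), and for each $\xi$ choose the best signs. This yields
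\[
t\sum_{i\in\la_n}\big|\gamma_{\la_N}(\tau_i\tilde g|\xi)-\mu(g)\big|\leq\frac C2t^2|\la_{n+k}|\,\|\delta g\|_1^2+\kappa_{n+k}+4b_N .
\]
Integrate over $\xi$ with respect to $\tilde\mu$. By conditional Jensen and translation invariance, each term of the sum has integral at least $\|\tilde\mu(\tilde g|\caT)-\mu(g)\|_{L^1(\tilde\mu)}$. Divide by $t|\la_n|$, let $n\to\infty$, and then let $t\to0$. This proves \eqref{tail}.

\emph{Step 3: (b) implies (a).}
We spread the error $\kappa_n$ over many distant copies of one function. Let $f\in\caL_{\la_k}$, $q\geq k+r$ and $M>2q$. Put
\[
F=\sum_{z\in\la_n}\tau_{Mz}f,\qquad Q_z=\la_q+Mz,\qquad V=\bigcup_{z\in\la_n}Q_z .
\]
The copies depend on disjoint sets, so $\|\delta F\|_2^2=|\la_n|\,\|\delta f\|_2^2$.

The Hamiltonians $H_V^\xi$ and $\sum_zH_{Q_z}^\xi$ differ only through sets $A$ which meet $j\geq2$ of the blocks $Q_z$. Such a set contributes at most $2j\|U_A\|_\infty$. The difference is therefore at most $2|\la_n|\ep_M$, where
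\[
\ep_M=\sum_{A\cap\la_q\neq\emptyset,\ \operatorname{diam}A\geq M-2q}\|U_A\|_\infty\longrightarrow0\qquad(M\to\infty).
\]
Thus $\gamma_V(\cdot|\xi)\geq\e^{-4|\la_n|\ep_M}\bigotimes_z\gamma_{Q_z}(\cdot|\xi)$. By Jensen's inequality and translation invariance,
\[
\log\mu(\e^F)\geq\int\log\gamma_V(\e^{\tilde F}|\xi)\,\tilde\mu(d\xi)
\geq|\la_n|\Big(\int\log\gamma_{\la_q}(\e^{\tilde f}|\xi)\,\tilde\mu(d\xi)-4\ep_M\Big).
\]
Comparing with (b) for $F$, we find
\[
\int\log\gamma_{\la_q}(\e^{\tilde f}|\xi)\,\tilde\mu(d\xi)\leq\mu(f)+\frac C2\|\delta f\|_2^2+\frac{\kappa_{Mn+k}}{|\la_n|}+4\ep_M .
\]
The last two terms vanish if we let first $n\to\infty$ and then $M\to\infty$. Finally let $q\to\infty$. By backward martingale convergence and \eqref{tail} for $g=\e^f$, the bounded integrand tends almost surely to $\log\mu(\e^f)$. This proves (a).
\end{proof}

Passing from a tail estimate to an exponential moment bound usually worsens the constant. For the present class of measures nothing is lost, even with a large prefactor.

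\begin{corollary}
Let $\mu$ be a local image of a Gibbs measure. Let $K_n\geq1$ with $\log K_n=o(|\la_n|)$, and suppose that
\[
\mu\big(f-\mu(f)\geq t\big)\leq K_n\exp\Big(-\frac{t^2}{2C\|\delta f\|_2^2}\Big)
\]
for all $n$, all $t>0$ and all nonconstant $f\in\caL_{\la_n}$. Then $\mu$ satisfies $\gcb{C}$.
\end{corollary}

\begin{proof}
Put $v=C\|\delta f\|_2^2$. Integrating the tail gives $\mu(\e^{f-\mu(f)})\leq K_n(1+\sqrt{2\pi v})\,\e^{v/2}$. For every $\ep>0$ we have $\log(1+\sqrt{2\pi v})\leq\ep v/2+\pi/\ep$, so $\agcb{(1+\ep)C}$ holds. Apply Theorem \ref{converse} and let $\ep\to0$.
\end{proof}

\begin{remark}
Theorem \ref{converse} needs some assumption on $\mu$. By the Jewett--Krieger theorem \cite{krieger}, there is a subshift over a finite alphabet, with $d=1$, whose only invariant measure $\mu$ is isomorphic to fair coin tossing. Then $\Pi_\mu$ is trivial, so $\db_\Pi(\mu,\mu)=0$. Every other $\nu\in\Pt$ charges a forbidden word, so $s_*(\nu|\mu)=\infty$. Thus (c) holds for every $C>0$, whereas (a) fails for small $C$.
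\end{remark}

\subsection{An equilibrium state which separates the two inequalities}

Let $d\geq3$ and $S=\mathbb F_2^d$, where $\mathbb F_2$ is the field with two elements. The $j$th component of $\si_x$ is attached to the edge $\{x,x+e_j\}$. We identify $\mathbb F_2$-valued functions with their supports. A configuration is then a set of edges, and $+$ is the symmetric difference.

Let $\curl\si$ be the set of plaquettes (unit squares) having an odd number of edges in $\si$. For a set $g$ of sites, let $\grad g$ be the set of edges with exactly one endpoint in $g$. For a box $B\subset\Zd$, let $E(B)$ and $F(B)$ be the sets of edges and of plaquettes having a vertex in $B$.

Wegner's Ising gauge model \cite{wegner} is given by the measures
\[
m_n(\si)\propto\e^{-\beta|\curl\si|},\qquad\si\subset E(\la_n).
\]
In the variables $(-1)^{\si(e)}$ this is a ferromagnet with four-body interaction and plus boundary condition. By Griffiths' inequalities \cite[Chapter 3]{fv}, its correlations decrease with the volume. Hence $m_n$ converges to a translation-invariant Gibbs measure $\mu_\beta$ of a finite-range potential.

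\begin{theorem}\label{gauge}
Let $d\geq3$ and $K=d(d+4)$. There is $\beta_0(d)$ such that for $\beta\geq\beta_0(d)$ the measure $\mu=\mu_\beta$ has the following properties.
\begin{itemize}
\item[\rm(i)] For all $f\in\caL$,
\begin{equation}\label{weak}
\log\mu\big(\e^{f-\mu(f)}\big)\leq\frac K2\,\|\delta f\|_1\|\delta f\|_\infty .
\end{equation}
Consequently $s_*(\nu|\mu)\geq\db(\nu,\mu)^2/(2K)$ for all $\nu\in\Pt$.
\item[\rm(ii)] There is no $C$ for which $\mu$ satisfies $\gcb{C}$. Consequently there is no $C$ for which \eqref{new} holds.
\end{itemize}
\end{theorem}

For $f\in\caL_\la$, the right side of \eqref{weak} is at most $\frac K2|\la|\,\|\delta f\|_\infty^2$. This is the bound considered in \cite[Remark 4.2]{ccr26}. For an ergodic sum $f=\sum_{i\in\la}\tau_ig$ it is at most $\frac K2|\la|\,\|\delta g\|_1^2$, which is the estimate used in \cite{cr}.

We begin with the standard contour description. A set of plaquettes is \emph{closed} if it contains an even number of faces of every three-dimensional unit cube. Every curl is closed. Conversely, for a box $B$:
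\begin{itemize}
\item every closed $\omega\subset F(B)$ is the curl of some $\si\subset E(B)$;
\item every $\si\subset E(B)$ with empty curl is the gradient of some $g\subset B$.
\end{itemize}
Indeed, the cells having a vertex in $B$ span a cochain complex which is a tensor product of $d$ one-dimensional complexes. Each of these has cohomology only in degree one. By the K\"unneth formula, the product has cohomology only in degree $d\geq3$.

Two plaquettes are adjacent if they are faces of a common three-dimensional unit cube. A \emph{contour} is a nonempty finite closed connected set of plaquettes. Two contours are incompatible, written $\chi\not\sim\chi'$, if they contain equal or adjacent plaquettes. Let $\Gamma$ be the family of connected components of $\curl\si$. Under $m_n$ it is a compatible family of contours in $F(\la_n)$, with probability proportional to $\prod_{\chi\in\Gamma}w(\chi)$, where $w(\chi)=\e^{-\beta|\chi|}$. Given $\Gamma$, the configuration is distributed as $\si^\Gamma+\grad g$, where $\si^\Gamma\subset E(\la_n)$ is any configuration with these contours and $g$ is a uniform random subset of $\la_n$.

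For a contour $\chi\subset F(\la_n)$, choose a vertex in $\la_n$ of each of its plaquettes. Let $B_\chi\subset\la_n$ be the smallest box containing these vertices. It has at most $|\chi|$ points per side, and
\begin{equation}\label{small}
\chi=\curl\eta_\chi\quad\text{for some }\eta_\chi\subset E(B_\chi),\qquad|E(B_\chi)|\leq2d|\chi|^d .
\end{equation}
Put $v(\chi)=2d|\chi|^d\e^{2|\chi|}$. The number of contours of size $k$ within distance $k$ of a given site is at most exponential in $k$. We can therefore choose $\beta_0(d)$ so that, for $\beta\geq\beta_0(d)$ and all $x\in\Zd$,
\begin{equation}\label{peierls}
\sum_{\chi:\ \dist(x,\chi)\leq|\chi|}w(\chi)v(\chi)\leq\frac12 .
\end{equation}

Removing a large contour may require changing many more edges than the contour has plaquettes. The next lemma deals with all large contours at once. It is an elementary lattice version of the deformation argument of Federer and Fleming \cite{ff}.

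\begin{lemma}\label{filling}
Let $0<\ep\leq1$. Let $\alpha_e\in[0,\ep]$ be edge weights which vanish unless both endpoints of $e$ lie in $\la_n$, and let $A=\sum_e\alpha_e$. For closed $\omega\subset F(\la_n)$ put
\[
\Fill(\omega)=\min\Big\{\sum_{e\in\si}\alpha_e:\ \si\subset E(\la_n),\ \curl\si=\omega\Big\}.
\]
Then $\Fill(\omega)\leq2|\omega|+\ep A$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil1/\ep\rceil$ and take $\si\subset E(\la_n)$ with $\curl\si=\omega$. Let $Q$ be a box of dimension at most $d$, with at most $\ell$ points per side, containing $k$ plaquettes of $\omega$. We claim that, for some $g\subset Q$, the set $\si+\grad g$ has at most $\ell k$ edges inside $Q$.

We use induction on the dimension of $Q$; a single point is trivial. Cut $Q$ into $j\leq\ell$ slices orthogonal to its last direction. Of the $k$ plaquettes, let $k'$ lie in slices and let $k''=k-k'$. Some slice contains at most $k'/j$ of them. By induction, choose $g$ on this slice so that at most $\ell k'/j$ edges remain in it. Extend $g$ so that no edge of $Q$ in the last direction remains. The other edges of $Q$ form columns of $j$ parallel edges. Along a column, the value of $\si+\grad g$ changes only across a plaquette of $\omega$. So at most $\ell k'/j+k''$ columns are occupied, and at most $\ell k'+jk''\leq\ell k$ edges remain. This proves the claim.

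Now tile $\Zd$ by cubes with $\ell$ points per side. By averaging over translations of the tiling, we can arrange that the edges joining different cubes have total weight at most $A/\ell\leq\ep A$. Apply the claim to the intersection of each cube with $\la_n$. The edges remaining inside these boxes have total weight at most $\ep\ell|\omega|\leq2|\omega|$.
\end{proof}

We also need concentration for the contours. The proof combines the birth-and-death dynamics of Fern\'andez, Ferrari and Garcia \cite{ffg} with a covariance argument of the kind used by Chatterjee \cite{chatterjee}. For functions $a,b$ on the contours in $F(\la_n)$, and a family $\Delta$ of such contours, write
\[
a(\Delta)=\sum_{\chi\in\Delta}a(\chi),\qquad\langle a,b\rangle=\sum_\chi w(\chi)a(\chi)b(\chi),\qquad Ra(\chi)=\sum_{\chi'\not\sim\chi}w(\chi')a(\chi').
\]
The operator $R$ is symmetric for $\langle\cdot,\cdot\rangle$. By \eqref{peierls}, $Rv(\chi)\leq|\chi|/2\leq v(\chi)/2$.

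\begin{lemma}\label{gas}
Let $a\geq0$ satisfy $a\e^a\leq\ep v$. Let $G$ be a function on compatible families such that $|G(\Gamma)-G(\Gamma')|\leq a(\Gamma\triangle\Gamma')$. Then
\[
\log m_n\big(\e^{G-m_n(G)}\big)\leq\ep\langle a,v\rangle .
\]
\end{lemma}

\begin{proof}
Since $a\leq\ep v$, the series $u=\sum_{k\geq0}R^ka$ converges. It satisfies $u-Ru=a$ and $\langle u,v\rangle\leq2\langle a,v\rangle$.

Consider the Markov chain in which each contour present dies at rate $1$, and each contour $\chi$ compatible with all those present is born at rate $w(\chi)$. This finite chain is irreducible, and reversible for the law of $\Gamma$. Run two copies with the same clocks, starting from compatible families $\Gamma$ and $\Gamma\cup\{\chi\}$. Let $\Delta_t$ be their symmetric difference at time $t$. Each element of $\Delta_t$ disappears at rate at least $1$. A new element $\chi'$ appears at rate at most $w(\chi')$, and only if it is incompatible with an element of $\Delta_t$. Hence
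\[
\frac d{dt}\E\,u(\Delta_t)\leq-\E\,(u-Ru)(\Delta_t)=-\E\,a(\Delta_t).
\]
Let $G_t$ be the image of $G$ under the semigroup of the chain, and write $D_\chi G(\Gamma)=G(\Gamma\cup\{\chi\})-G(\Gamma)$. Integrating in time gives $\int_0^\infty|D_\chi G_t(\Gamma)|\,dt\leq u(\chi)$.

By reversibility, for $0\leq\theta\leq1$,
\[
\operatorname{Cov}(G,\e^{\theta G})=\int_0^\infty m_n\Big(\sum_{\chi}w(\chi)\,D_\chi G_t\ D_\chi\e^{\theta G}\Big)dt,
\]
where the sum is over contours compatible with $\Gamma$. Since $|D_\chi\e^{\theta G}|\leq\theta a(\chi)\e^{a(\chi)}\e^{\theta G}$, we obtain
\[
\frac d{d\theta}\log m_n\big(\e^{\theta(G-m_n(G))}\big)=\frac{\operatorname{Cov}(G,\e^{\theta G})}{m_n(\e^{\theta G})}\leq\theta\ep\langle u,v\rangle\leq2\theta\ep\langle a,v\rangle .
\]
Integrate over $\theta\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauge}(i)]
Let $f\in\caL$ be nonconstant, and let $\alpha_e$ be its oscillation in the edge variable $e$. Put
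\[
\ep=\max_e\alpha_e\leq\|\delta f\|_\infty,\qquad A=\sum_e\alpha_e\leq d\,\|\delta f\|_1 .
\]
Take $n$ so large that all edges with $\alpha_e>0$ lie inside $\la_n$. To prove \eqref{weak} it suffices to show
\begin{equation}\label{goal}
\log m_n\big(\e^{f-m_n(f)}\big)\leq(2+d/2)\,\ep A
\end{equation}
and let $n\to\infty$. If $\ep>1$, this follows from $f-m_n(f)\leq A$. Assume $\ep\leq1$.

Let $\bar f=m_n(f|\Gamma)$. Given $\Gamma$, the function $f$ depends on the independent bits $g_x$, with oscillations at most $\sum_{e\ni x}\alpha_e$. McDiarmid's inequality \cite[Section 6.1]{blm} gives
\begin{equation}\label{mcd}
\log m_n\big(\e^{f-\bar f}\,\big|\,\Gamma\big)\leq\frac18\sum_x\Big(\sum_{e\ni x}\alpha_e\Big)^2\leq\frac d2\,\ep A .
\end{equation}

Given $\Gamma$ and $\Gamma'$, let $\omega$ be the sum modulo $2$ of the contours in $\Gamma\triangle\Gamma'$. Adding a fixed subset of $E(\la_n)$ with curl $\omega$ maps the conditional law given $\Gamma$ to the one given $\Gamma'$. Thus $|\bar f(\Gamma)-\bar f(\Gamma')|\leq\Fill(\omega)$. Put $a(\chi)=\min(\Fill(\chi),2|\chi|)$. The function $\Fill$ is subadditive. Fill the contours with $a(\chi)=\Fill(\chi)$ one at a time, and apply Lemma \ref{filling} to the sum of all the others. This gives
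\[
|\bar f(\Gamma)-\bar f(\Gamma')|\leq a(\Gamma\triangle\Gamma')+\ep A .
\]
Hence $G(\Gamma)=\min_{\Gamma'}\{\bar f(\Gamma')+a(\Gamma\triangle\Gamma')\}$ satisfies $G\leq\bar f\leq G+\ep A$, as well as the Lipschitz condition of Lemma \ref{gas}.

By \eqref{small} we have $a\e^a\leq\ep v$. By \eqref{small} and \eqref{peierls}, applied at both endpoints of each edge,
\[
\langle a,v\rangle\leq\sum_e\alpha_e\sum_{\chi:\ e\in E(B_\chi)}w(\chi)v(\chi)\leq A .
\]
Lemma \ref{gas} therefore gives $\log m_n(\e^{\bar f-m_n(\bar f)})\leq2\ep A$. Together with \eqref{mcd}, this proves \eqref{goal}.

Now let $\nu\in\Pt$, and let $f\in\caL_{\la_n}$ with $\|\delta f\|_\infty\leq1$. Applying \eqref{entineq} and \eqref{weak} to multiples of $f$ gives
\[
\nu(f)-\mu(f)\leq\sqrt{2K|\la_n|\,s_{\la_n}(\nu|\mu)} .
\]
By Kantorovich--Rubinstein duality, some coupling has $\sum_{i\in\la_n}\pee(X_i\neq Y_i)$ bounded by the same quantity. Average over translations and take a limit point, as in the proof of Theorem \ref{main}. This gives $\db(\nu,\mu)^2\leq2Ks_*(\nu|\mu)$.
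\end{proof}

\begin{proof}[Proof of Theorem \ref{gauge}(ii)]
We insert one large contour, and show that it can be detected on each of many disjoint shells around it. Let $L$ be a large integer. The letter $c$ denotes positive constants depending only on $d$ and $\beta$.

\emph{Step 1: the perturbation.}
Define
\begin{gather*}
\si^*=\big\{\{x,x+e_1\}:\ x_1=0,\ \|x\|_\infty\leq6L\big\},\\
\Sigma=\{x:\ x_1=0,\ \|x\|_\infty=6L\},\qquad N_r=\{x:\ \dist(x,\Sigma)\leq r\}.
\end{gather*}
Writing $x=(x_1,x')$, we have $\dist(x,\Sigma)=\max\big(|x_1|,\big|\|x'\|_\infty-6L\big|\big)$. It follows that
\begin{equation}\label{shell}
|N_r\setminus N_{r-1}|\leq c\,rL^{d-2},\qquad1\leq r\leq L .
\end{equation}
Every plaquette of $\curl\si^*$ has a vertex in $\Sigma$, so $|\curl\si^*|\leq cL^{d-2}$.

Let $\rho$ be the law of $\si+\si^*$ when $\si\sim\mu$. Adding $\si^*$ changes the energy only on the plaquettes of $\curl\si^*$. By the Gibbs property, $d\rho/d\mu$ is $\mathfrak B_{N_1}$-measurable and at most $\e^{\beta|\curl\si^*|}$. Therefore
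\begin{equation}\label{cost}
s_\la(\rho|\mu)\leq cL^{d-2}\qquad\text{for every finite }\la .
\end{equation}

\emph{Step 2: detection from far away.}
For $z\in\{-L,\dots,L\}^{d-2}$, let $D_z$ be the set of plaquettes of the square $[-3L,3L]\times[3L,9L]\times\{z\}$. Its boundary loop $\partial D_z$ is at distance at least $3L$ from $\Sigma$, and contains exactly one edge of $\si^*$. Define $W_z(\si)\in\{0,1\}$ by
\[
W_z(\si)\equiv|\si\cap\partial D_z|+\sum_{|\chi|\leq L}|\chi\cap D_z|\pmod2,
\]
where the sum is over the components of $\curl\si$ with at most $L$ plaquettes.

By Stokes' formula and \eqref{small}, $|\chi\cap D_z|\equiv|\eta_\chi\cap\partial D_z|$. This number is even unless $B_\chi$ meets the loop. So the sum modulo $2$ is determined by $\curl\si$ on the plaquettes whose vertices are all within distance $L+1$ of the loop. Consequently $W_z$ is a local function of the spins outside $N_L$, and $W_z(\si+\si^*)=1-W_z(\si)$.

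Put $W=\sum_zW_z$. Let $\mathcal C$ be the set of contours with more than $L$ plaquettes which contain a plaquette of $\bigcup_zD_z$. For finite $\si$, Stokes' formula gives $W_z\equiv\sum_{\chi\in\Gamma,\,|\chi|>L}|\chi\cap D_z|$. The sets $D_z$ are disjoint, so $W\leq\sum_{\chi\in\Gamma\cap\mathcal C}|\chi|$. Under $m_n$, distinct contours $\chi_1,\dots,\chi_k$ are all present with probability at most $\prod_jw(\chi_j)$. Expanding the product over contours and using \eqref{peierls}, we get
\[
m_n(\e^W)\leq\prod_{\chi\in\mathcal C}\big(1+w(\chi)\e^{|\chi|}\big)\leq\exp\big(cL^d\e^{-L}\big).
\]
Let $n\to\infty$. For large $L$ we obtain
\begin{equation}\label{detect}
\log\mu(\e^W)\leq1,\qquad\rho(W)=(2L+1)^{d-2}-\mu(W)\geq L^{d-2}+1 .
\end{equation}

\emph{Step 3: detection on each shell.}
For $1\leq r\leq L$ let $f_r=\log\mu(\e^W|\mathfrak B_{N_r})$. By Jensen's inequality and \eqref{detect}, $\mu(f_r)\leq1$. Since $d\rho/d\mu$ is $\mathfrak B_{N_r}$-measurable, Jensen's inequality also gives $\rho(f_r)\geq\rho(W)$. Thus
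\begin{equation}\label{gap}
\rho(f_r)-\mu(f_r)\geq L^{d-2}.
\end{equation}

Write $\xi$ for the spins in $N_r$ and $\eta$ for the others. Let $J(\xi,\eta)$ be the energy of the plaquettes which involve spins of both kinds. Let $Z(\eta)$ be the partition function in $N_r$ with boundary condition $\eta$. Since $W$ depends only on $\eta$, the Gibbs property gives
\[
\e^{f_r(\xi)}=\frac{\int\e^{W(\eta)-J(\xi,\eta)}Z(\eta)^{-1}\mu(d\eta)}{\int\e^{-J(\xi,\eta)}Z(\eta)^{-1}\mu(d\eta)} ,
\]
because the energy internal to $N_r$ cancels. The function $J$ does not involve the spins in $N_{r-1}$, and changing one spin changes it by at most $2d^2\beta$. Hence $\delta_if_r\leq4d^2\beta$ for $i\in N_r\setminus N_{r-1}$, and $\delta_if_r=0$ for all other $i$.

\emph{Step 4: summing over shells.}
Let $f=\sum_{r=1}^Lf_r/r$ and $t_L=\sum_{r=1}^L1/r$. The shells are disjoint, so \eqref{gap} and \eqref{shell} give
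\[
\rho(f)-\mu(f)\geq L^{d-2}t_L,\qquad\|\delta f\|_2^2\leq cL^{d-2}t_L .
\]
Suppose that $\mu$ satisfies $\gcb{C}$. Apply \eqref{entineq} to multiples of $f$ and use \eqref{cost}. This yields
\[
L^{2d-4}t_L^2\leq2C\,\|\delta f\|_2^2\ s_{N_L}(\rho|\mu)\leq c\,C\,L^{2d-4}t_L ,
\]
which is impossible because $t_L\to\infty$. The assertion about \eqref{new} now follows from Theorem \ref{converse}.
\end{proof}

\section{Generalization}

For unbounded spins it is natural, as in the last section of \cite{cr}, to measure oscillations by Lipschitz constants:
\[
\delta_if=\sup\Big\{\frac{f(\si)-f(\eta)}{d_S(\si_i,\eta_i)}:\ \si_i\neq\eta_i,\ \si_j=\eta_j\text{ for all }j\neq i\Big\}.
\]
Let $\caL_\la$ now consist of the bounded functions of the spins in $\la$ whose oscillations are finite, and define $\gcb{C}$ and $\agcb{C}$ accordingly. The corresponding transport cost is
\[
\db_\caA(\nu,\mu)^2=\inf_\pee\ \E\big[\E(d_S(X_0,Y_0)\,|\,\caA)^2\big]\in[0,\infty],
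\]
where the infimum is again over $\caA$-joinings.

\begin{theorem}
With these definitions, Theorem \ref{main} holds for every complete separable metric space $(S,d_S)$. For local images of Gibbs measures, as defined in Section 4.1, the statements {\rm(a)}, {\rm(b)} and {\rm(c)} of Theorem \ref{converse} remain equivalent.
\end{theorem}

\begin{proof}
Replace $\mathbf 1_{\{s\neq s'\}}$ by $d_S(s,s')$ throughout Sections 3 and 4.1. Inequality \eqref{tele} remains valid. In Lemma \ref{coupling}, take $c_k=\min(k,d_S)$. These bounded metrics increase to $d_S$, and a $1$-Lipschitz function for $\sum_i\alpha_ic_k$ still has $\delta_if\leq\alpha_i$.

In the proof of Theorem \ref{main}, the function $J_P$ now takes values in $[0,\infty]$, and it is still convex and lower semicontinuous. The bound $J_P\leq\theta$ makes $d_S(X_0,Y_0)$ integrable. The last step then follows from martingale convergence and Fatou's lemma.

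In Lemma \ref{periodic} it suffices to consider joinings of finite cost. The proof of Theorem \ref{converse} uses in addition only that each $\delta_i$ is a seminorm, and that $\caL$ is stable under translations, linear combinations and $f\mapsto\e^f$. These properties still hold.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bg} S. G. Bobkov, F. G\"otze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, J. Funct. Anal. 163 (1999), 1--28.

\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{chatterjee} S. Chatterjee, \emph{Concentration inequalities with exchangeable pairs}, Ph.D. thesis, Stanford University, 2005.

\bibitem{ccr17} J.-R. Chazottes, P. Collet, F. Redig, On concentration inequalities and their applications for Gibbs measures in lattice systems, J. Stat. Phys. 169 (2017), 504--546.

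\bibitem{ccr26} J.-R. Chazottes, P. Collet, F. Redig, Gaussian concentration, integral probability metrics, and coupling functionals for infinite lattice systems, arXiv:2603.17861.

\bibitem{cmru} J.-R. Chazottes, J. Moles, F. Redig, E. Ugalde, Gaussian concentration and uniqueness of equilibrium states in lattice systems, J. Stat. Phys. 181 (2020), 2131--2149.

\bibitem{cr} J.-R. Chazottes, F. Redig, Relative entropy, Gaussian concentration and uniqueness of equilibrium states, arXiv:2112.11326.

\bibitem{efs} A. C. D. van Enter, R. Fern\'andez, A. D. Sokal, Regularity properties and pathologies of position-space renormalization-group transformations, J. Stat. Phys. 72 (1993), 879--1167.

\bibitem{ff} H. Federer, W. H. Fleming, Normal and integral currents, Ann. of Math. 72 (1960), 458--520.

\bibitem{ffg} R. Fern\'andez, P. A. Ferrari, N. L. Garcia, Loss network representation of Peierls contours, Ann. Probab. 29 (2001), 902--937.

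\bibitem{fv} S. Friedli, Y. Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.

\bibitem{geo} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., De Gruyter, 2011.

\bibitem{krieger} W. Krieger, On unique ergodicity, Proc. Sixth Berkeley Symp. Math. Statist. Probab., vol. II (1972), 327--346.

\bibitem{marton} K. Marton, Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration, Ann. Probab. 24 (1996), 857--866.

\bibitem{max} M. Maxmud, Effective intrinsic ergodicity and the transport-entropy inequality: a relation and applications, arXiv:2610.26588.

\bibitem{wegner} F. J. Wegner, Duality in generalized Ising models and phase transitions without local order parameters, J. Math. Phys. 12 (1971), 2259--2272.

\end{thebibliography}
\end{document}
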